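\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SV}{\mathcal{V}}
\newcommand{\SE}{\mathcal{E}}
\newcommand{\SG}{\mathcal{G}}
\newcommand{\ST}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ham}{ham}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Certifying Every Stable Label:\\ Partial Optimality on Grids and Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial optimality methods for MAP-inference in graphical models identify labels that provably belong to an optimal labeling. The known guarantees on what they find are relative to a chosen relaxation. We give a guarantee in terms of the {\em non-relaxed} problem alone. Call a node $\eps$-stable if it keeps the same unique optimal label under all perturbations of the unary potentials by at most $\eps$. For arbitrary bounded interaction potentials and any fixed $\eps>0$, we certify the labels of {\em all} $\eps$-stable nodes. This takes linear time on grids of any dimension. On graphs of bounded degree it takes quadratic time in the planar case, and polynomial time with an exponent independent of $\eps$ whenever a minor is excluded. Nothing is assumed about the other nodes, and no label of an optimal labeling is ever discarded.
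We also determine the limits of such guarantees. On two-dimensional grids the dependence on $\eps$ is optimal up to a logarithmic factor in the exponent, under the exponential time hypothesis. Windows of bounded radius suffice exactly on the graph classes that exclude deep, boundedly subdivided binary trees. On image pyramids a labeling that is correct at all stable nodes can be found in polynomial time, but certifying these labels is NP-hard.
\end{abstract}

\section{Introduction}
MAP-inference, or energy minimization, asks for the most probable configuration of a Markov random field. It is NP-hard already on the grids used in image analysis, so it is usually solved approximately. A bound on the energy of an approximate solution does not tell whether any particular label is right. {\em Partial optimality}, or {\em persistency}, methods supply this information. They prove that certain labels are optimal or that certain others can be discarded.

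How much of the optimal labeling can be proved optimal in polynomial time? Swoboda et al.~\cite{Swoboda} show that their pruning algorithm finds everything that satisfies their criterion, and they point out that this leaves open how it compares with other criteria. Later methods are likewise maximal within a family of conditions verified by a relaxation. Such guarantees are compatible with finding nothing, even when the optimum is unique and pronounced (Remark~\ref{rem:cycle}).

We measure a method against the instance itself. Potentials are estimated from noisy data, so the labels worth certifying are those that survive a small change of the potentials. We show that on grids, and on planar and minor-free graphs of bounded degree, all of these labels can be certified efficiently, however hard the rest of the instance is.

\subsection{Related Work}\label{sec:related}
Two lines of research lead to our question.

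\myparagraph{(i) Persistency criteria.}
For binary pairwise models the integral part of the linear programming (LP) relaxation is persistent~\cite{NT,HHS}. Multi-label criteria include dead-end elimination~\cite{DEE}, Kovtun's method~\cite{Kovtun}, MQPBO~\cite{MQPBO} and pruning~\cite{Swoboda}. Shekhovtsov~\cite{Shekhovtsov} unifies them as node-wise improving mappings verified over the local polytope. The largest such mapping onto a given test labeling is computed in~\cite{Shekhovtsov,SSS}. Both~\cite{Shekhovtsov} and~\cite{Swoboda} suggest treating large models window by window, without bounding what is lost by doing so. Our window test treats each boundary edge independently, as the boundary potentials of~\cite{Swoboda} do.

\myparagraph{(ii) Perturbation stability.}
Bilu and Linial~\cite{BL} proposed to study instances whose {\em whole} optimum survives perturbation. Closest to our work, Angelidakis et al.~\cite{Angelidakis} solve $(1+\eps)$-stable instances of planar independent set. They also give a {\em certified} algorithm in the sense of~\cite{MM}, which returns an optimum of some perturbation of the input. The $\alpha$-expansion algorithm has a property of this kind for Potts models~\cite{Catch}. The output of a certified algorithm is right at every stable node, but the algorithm does not say at which nodes it is right. Section~\ref{sec:optimality} shows that this second task can be NP-hard where the first is easy. Lang et al.~\cite{Block} prove that the LP relaxation of a Potts model is correct on blocks that are stable under constant-factor perturbations. This does not provide a polynomial test for recognizing these blocks. These works perturb weights multiplicatively, while we perturb unary potentials additively.

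\myparagraph{Tools.}
We use the argument behind Ekeland's variational principle~\cite{Ekeland}, ball growing~\cite{Awerbuch} and shifting~\cite{Baker}. The decomposition in Section~\ref{sec:minor} is modeled on the partitions of planar graphs into geodesics in~\cite{PS,DJMMUW}. The new requirement is that only few deleted nodes lie in any one ball. Vortices and apices are handled along the lines of~\cite{DMW,DEMWW}. The reduction for pyramids combines perfect hashing~\cite{FK} with scale-by-scale error correction, an idea known from robust tilings~\cite{DRS}.

\subsection{Contribution and Organization}
The {\em $\eps$-persistency problem} (Definition~\ref{def:problem}) asks to keep every label that occurs in an optimal labeling and to discard every label that no $\eps$-perturbation makes optimal. For models with $n$ nodes, bounded degree and boundedly many labels we prove the following.
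\begin{itemize}
\item On $d$-dimensional grids the problem is solvable in time $2^{\tilde O(\eps^{1-d})}n$ (Theorem~\ref{thm:grid}). For $d=2$ the exponent is optimal up to a logarithm, under the exponential time hypothesis (Theorem~\ref{thm:eth}).
\item Windows of bounded radius solve it on a class of graphs if and only if the class excludes deep, boundedly subdivided binary trees (Theorem~\ref{thm:local}). In particular they fail on planar graphs.
\item It is nevertheless solvable in time $f(\eps)n^2$ on planar graphs, and in time $f(\eps)n^2+n^{O(1)}$ on graphs excluding any fixed minor (Theorem~\ref{thm:minor}). This is our main result.
\item It is NP-hard for every $\eps<1/2$ on pyramids, that is, grids with a tree of nested squares on top (Theorem~\ref{thm:pyramid}).
\end{itemize}
Table~\ref{tab:comparison} compares the guarantee with earlier ones. The results are theoretical, and we report no experiments.

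\begin{table}[ht]
\centering\small
\begin{tabular}{lllp{5.2cm}}
\toprule
Work & Potentials & Graphs & Guaranteed to be certified\\
\midrule
Hammer et al.~\cite{HHS} & binary pairwise & any & integral part of the LP solution\\
Swoboda et al.~\cite{Swoboda} & general & any & largest labeling that strictly passes a relaxed test\\
Shekhovtsov et al.~\cite{Shekhovtsov,SSS} & general pairwise & any & largest relaxed-improving mapping onto a test labeling\\
Angelidakis et al.~\cite{Angelidakis} & independent set & planar & the optimum, if all nodes are stable\\
\midrule
{\bf This work} & general & grids, minor-free & {\bf the label of each $\eps$-stable node}\\
\bottomrule
\end{tabular}
\caption{Guarantees of polynomial time methods. The last row assumes bounded degree.}
\label{tab:comparison}
\end{table}

\myparagraph{Organization.}
Section~\ref{sec:map} defines the problem. Section~\ref{sec:persistency} gives the persistency criterion, and Section~\ref{sec:algorithm} the algorithm and its application to grids. Sections~\ref{sec:local} and~\ref{sec:minor} treat windows of bounded radius and minor-free graphs. Lower bounds are proved in Section~\ref{sec:optimality}. Section~\ref{sec:extensions} covers higher order models and exact inference.

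\section{MAP-Inference Problem}\label{sec:map}
Let $G=(\SV,\SE)$ be a graph with $n$ nodes and degrees at most $\Delta\ge2$. Each node $v$ has a set $X_v$ of at most $K\ge2$ labels, and $X_W=\prod_{v\in W}X_v$. MAP-inference is the problem
\begin{equation}\label{eq:energy}
\min_{x\in X_\SV}E(x),\qquad E(x)=\sum_{v\in\SV}\theta_v(x_v)+\sum_{uv\in\SE}\theta_{uv}(x_u,x_v).
\end{equation}
After shifting and scaling, all pairwise potentials take values in $[0,1]$. This fixes the unit in which $\eps\in(0,1]$ is measured. The unary potentials are arbitrary reals. Running times count arithmetic operations and comparisons.

For $S\subset\SV$ let $B_r(S)$ be the set of nodes at distance at most $r$ from $S$, and let $N(S)=B_1(S)\setminus S$. Note that $|B_r(v)|\le\Delta^{r+1}$. We write $e(S,T)$ for the number of edges between disjoint sets $S$ and $T$, and $\ham(x,y)$ for the number of nodes at which $x$ and $y$ differ. Tree decompositions and treewidth have their usual meaning.

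\begin{definition}[Stable nodes]
An {\em $\eps$-perturbation} adds a number $\delta_v(i)\in[0,\eps]$ to each unary cost $\theta_v(i)$. The set $X^\eps_v$ consists of the labels that $v$ takes in optimal labelings of $\eps$-perturbations, and $X_v^0$ of those that it takes in optimal labelings of~\eqref{eq:energy}. The node $v$ is {\em $\eps$-stable} if $|X^\eps_v|=1$.
\end{definition}

\begin{definition}[$\eps$-persistency problem]\label{def:problem}
Given a model and $\eps$, compute sets $L_v$ with
\begin{equation}\label{eq:sandwich}
X^0_v\subset L_v\subset X^\eps_v\qquad\text{for all }v\in\SV.
\end{equation}
\end{definition}

By the left inclusion, $L_v=\{i\}$ proves that {\em every} optimal labeling of the unperturbed model has $x_v=i$. By the right inclusion, this happens at least at all $\eps$-stable nodes.

Call a labeling $x$ {\em $\eps$-stationary} if
\begin{equation}\label{eq:stationary}
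E(x)\le E(y)+\eps\ham(x,y)\qquad\text{for all }y\in X_\SV.
\end{equation}
Part (a) of the next lemma is the usual description of certified solutions~\cite{MM}. Part (b) is Ekeland's argument.

\begin{lemma}\label{lem:stationary}
(a) $X_v^\eps$ is the set of labels that $v$ takes in $\eps$-stationary labelings.
(b) For any labeling $x$, every minimizer of $y\mapsto E(y)+\eps\ham(x,y)$ is $\eps$-stationary.
\end{lemma}
\begin{proof}
(a) A perturbation changes $E(y)-E(x)$ by at most $\eps\ham(x,y)$, so its optima satisfy~\eqref{eq:stationary}. Conversely, \eqref{eq:stationary} says that $x$ is optimal once $\eps$ is added to all labels that $x$ does not use.

(b) For a minimizer $y$ and any $y'$ we have $E(y)-E(y')\le\eps\ham(x,y')-\eps\ham(x,y)\le\eps\ham(y,y')$.
\end{proof}

\section{Persistency}\label{sec:persistency}
A {\em window} is a set $W\subset\SV$. Its {\em boundary edges} are the edges $uw$ with $u\in W$ and $w\notin W$. Its {\em interior} $W^\circ$ consists of the nodes of $W$ that lie on no boundary edge.

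\begin{definition}[Window test]\label{def:test}
A {\em boundary condition} $z$ assigns a label $z_{uw}\in X_w$ to each boundary edge $uw$. The {\em window energy} of $x\in X_W$ is
\begin{equation}
E_{W,z}(x)=\sum_{u\in W}\theta_u(x_u)+\sum_{\substack{uw\in\SE\\ u,w\in W}}\theta_{uw}(x_u,x_w)+\sum_{\substack{uw\in\SE\\ u\in W,\,w\notin W}}\theta_{uw}(x_u,z_{uw}).
\end{equation}
For $m\in\mathbb N\cup\{\infty\}$, the pair $(x,z)$ is {\em $m$-optimal} if $E_{W,z}(x)$ cannot be decreased by relabeling a connected set of at most $m$ nodes of $W$. For $v\in W$ we put
\[
L_v(W,m)=\{x_v\colon (x,z)\text{ is $m$-optimal}\}.
\]
\end{definition}

The effects of relabeling non-adjacent sets add up. Hence $(x,z)$ is $\infty$-optimal exactly when $x$ minimizes $E_{W,z}$.

The test allows all boundary conditions, including ones that the rest of the model would never produce. We show that this does no harm if the window has the following property, which depends on the graph only.

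\begin{definition}[Shielding]\label{def:shield}
A set $S\subset\SV$ is {\em $\eta$-expanding in} $U\subset\SV$ if
\begin{equation}\label{eq:expanding}
|N(T)\cap S|\ge\eta|T|\qquad\text{for all }T\subset S\cap U.
\end{equation}
A window $W$ {\em $\eta$-shields} $v\in W$ if no set containing $v$ is $\eta$-expanding in $W^\circ$.
\end{definition}

From now on $\eta=\eps/(4\Delta)$.

\begin{theorem}[Partial optimality criterion]\label{thm:criterion}
Let $v\in W$. Then $X^0_v\subset L_v(W,m)$ for every $m$. If $W$ $\eta$-shields $v$, the graph $G[W]$ has treewidth at most $t$, and $m\ge2(t+1)/\eta$, then also $L_v(W,m)\subset X^\eps_v$.
\end{theorem}

The proof repairs an $m$-optimal labeling into an $\eps$-stationary one and shows that the repair cannot reach $v$. It rests on two elementary lemmas. Let $x[T\leftarrow y]$ denote the labeling equal to $y$ on $T$ and to $x$ elsewhere.

\begin{lemma}\label{lem:exchange}
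Let $x,y\in X_\SV$ differ exactly on $S$, and let $T\subset S$. Then
\[
E(x[T\leftarrow y])+E(y[T\leftarrow x])\le E(x)+E(y)+2e(T,S\setminus T).
\]
\end{lemma}
\begin{proof}
A term of~\eqref{eq:energy} that does not involve both $T$ and $S\setminus T$ is evaluated at the same two arguments on both sides. Every other term contributes at most $2$ to the left side and at least $0$ to $E(x)+E(y)$.
\end{proof}

\begin{lemma}\label{lem:fragment}
If $G[T]$ has treewidth at most $t$, there is $D\subset T$ with $|D|\le(t+1)|T|/m$ such that all components of $G[T\setminus D]$ have at most $m$ nodes.
\end{lemma}
\begin{proof}
Root a tree decomposition of width at most $t$. While more than $m$ nodes remain, choose a lowest bag whose subtree covers more than $m$ remaining nodes. Add the bag to $D$ and remove all nodes covered by the subtree. Each round adds at most $t+1$ nodes to $D$ and removes more than $m$. Each component that it cuts off is covered by the subtree of one child, so it has at most $m$ nodes.
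\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
If $x^*$ is optimal for~\eqref{eq:energy}, its restriction to $W$ minimizes $E_{W,z}$ for $z_{uw}=x^*_w$. This gives the first inclusion.

For the second, let $(x,z)$ be $m$-optimal and extend $x$ to $\SV$ arbitrarily. Let $y$ minimize $E(\cdot)+\eps\ham(x,\cdot)$, and let $S$ be the set on which $x$ and $y$ differ. We claim that $S$ is $\eta$-expanding in $W^\circ$. It then follows that $v\notin S$, and so $x_v=y_v\in X^\eps_v$ by Lemma~\ref{lem:stationary}.

First let $T\subset S\cap W^\circ$ be connected with $|T|\le m$. No boundary edge touches $T$, so relabeling $T$ changes $E$ and $E_{W,z}$ by the same amount. Hence $E(x[T\leftarrow y])\ge E(x)$. The choice of $y$ gives $E(y[T\leftarrow x])\ge E(y)+\eps|T|$. By Lemma~\ref{lem:exchange},
\begin{equation}\label{eq:small}
\eps|T|\le2e(T,S\setminus T).
\end{equation}
Both sides are additive over the components of $G[T]$. So~\eqref{eq:small} holds for all $T\subset S\cap W^\circ$ whose components have at most $m$ nodes.

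Now let $T\subset S\cap W^\circ$ be arbitrary. Take $D$ from Lemma~\ref{lem:fragment}, so that $|D|\le\eta|T|/2$, and apply~\eqref{eq:small} to $T'=T\setminus D$. Every edge from $T'$ to $S\setminus T'$ ends in $D$ or in $N(T)\cap S$. Therefore $4\Delta\eta|T'|\le2\Delta(|N(T)\cap S|+|D|)$, and
\[
|N(T)\cap S|\ge2\eta\Bigl(1-\frac\eta2\Bigr)|T|-\frac\eta2|T|\ge\eta|T|,
\]
because $\eta\le1/8$. This proves the claim.
\end{proof}

\section{Persistency Algorithm}\label{sec:algorithm}
Algorithm~\ref{alg:prune} evaluates the window test by pruning partial labelings. The {\em state} of $u\in W$ consists of $x_u$ and the labels $z_{uw}$ on the boundary edges at $u$. For a bag $C$ of a tree decomposition of $G[W]$, let $C^+$ be the set of nodes within distance $m$ of $C$ in $G[W]$. A {\em pattern} on $C^+$ assigns a state to each of its nodes.

\begin{algorithm}[ht]
\KwData{a window $W\ni v$, a finite $m$, a tree decomposition of $G[W]$ rooted at a bag containing $v$}
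\KwResult{$L_v(W,m)$}
\ForEach{bag $C$}{
 let $P_C$ be the set of all patterns on $C^+$\;
 prune each pattern in which relabeling some connected $T\subset W$ with $|T|\le m$ and $T\cap C\neq\emptyset$ decreases the window energy\;}
\ForEach{bag $C$ with parent $C'$, from the leaves upwards}{
 prune each pattern of $P_{C'}$ that agrees with no pattern of $P_C$ on their common nodes\;}
\Return{the labels of $v$ in the patterns left at the root}
\caption{Pruning in a window.}\label{alg:prune}
\end{algorithm}

\begin{proposition}\label{prop:algorithm}
Algorithm~\ref{alg:prune} computes $L_v(W,m)$. For a decomposition of width $t$, its running time per bag is bounded by a function of $t,m,\Delta$ and $K$.
\end{proposition}
\begin{proof}
A connected set $T\subset W$ with $|T|\le m$ that meets $C$ lies in $C^+$, together with its neighbors in $W$. So the pattern on $C^+$ determines the effect of relabeling $T$. Every $T$ meets some bag. Hence $(x,z)$ is $m$-optimal exactly when all its restrictions survive the first loop.

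A node $u$ lies in $C^+$ exactly when $C$ meets the ball of radius $m$ around $u$ in $G[W]$. This ball is connected, so these bags form a subtree. Consequently, patterns that agree along the edges of the decomposition tree define one pair $(x,z)$. The second loop therefore leaves exactly the restrictions of $m$-optimal pairs at the root. Finally, $|C^+|\le(t+1)\Delta^{m+1}$ and a node has at most $K^{\Delta+1}$ states.
\end{proof}

\myparagraph{Grids.}
By a {\em $d$-dimensional grid} we mean a graph given on a finite subset of $\mathbb Z^d$ whose edges have $\ell_\infty$-length at most a constant $\kappa$. This covers the usual neighborhood systems. Here small windows suffice, and it is faster to enumerate their boundary conditions.

\begin{theorem}[Grids]\label{thm:grid}
For fixed $d\ge2$ and $\kappa$, the $\eps$-persistency problem on $d$-dimensional grids can be solved in time $K^{O(R^{d-1})}n$, where $R=O(\eps^{-1}\log(2/\eps))$.
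\end{theorem}
\begin{proof}
Choose $R$ of the stated order with $(1+\eta)^R>(2\kappa R+1)^d$. For a node $v$, let $W$ consist of the nodes within $\ell_\infty$-distance $\kappa R$ of $v$. Then $B_R(v)\subset W$ and $B_{R-1}(v)\subset W^\circ$. Suppose that $S\ni v$ is $\eta$-expanding in $W^\circ$. Applying~\eqref{eq:expanding} to $S\cap B_j(v)$ for $j=0,\dots,R-1$ gives $|S\cap B_R(v)|\ge(1+\eta)^R>|W|$, which is impossible. So $W$ $\eta$-shields $v$, and $L_v(W,\infty)$ satisfies~\eqref{eq:sandwich} by Theorem~\ref{thm:criterion}.

The window has $O(R^{d-1})$ boundary edges. For each boundary condition $z$, dynamic programming over the slices of the box finds the labels of $v$ in the minimizers of $E_{W,z}$ in time $K^{O(R^{d-1})}$.
\end{proof}

\section{Windows of Bounded Radius}\label{sec:local}
Theorem~\ref{thm:grid} gives a guarantee for the window-by-window processing suggested in~\cite{Shekhovtsov,Swoboda}. We now determine all graph classes for which such a guarantee is possible. An {\em $(\ell,h)$-tree} is obtained from the complete binary tree of depth $h$ by replacing each edge with a path of length between $1$ and $\ell$.

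\begin{theorem}[Locality]\label{thm:local}
For a class $\SG$ of graphs with degrees at most $\Delta$, the following are equivalent.
\begin{enumerate}[(i)]
\item For every $\eps$ there is $R$ such that $L_v(B_R(v),\infty)$ satisfies~\eqref{eq:sandwich} for all models on graphs in $\SG$.
\item For every $\eps$ there is $R$ such that the $\eps$-persistency problem on $\SG$ is solved by some rule whose output at $v$ depends only on the graph and on the potentials within $B_R(v)$.
\item For every $\ell$ there is $h$ such that no graph in $\SG$ has an $(\ell,h)$-tree as a subgraph.
\end{enumerate}
\end{theorem}

The {\em Cheeger constant} of a locally finite graph is the infimum of $|N(T)|/|T|$ over finite non-empty sets $T$. We use the theorem of Benjamini and Schramm~\cite{BS} that a graph with positive Cheeger constant contains a tree with positive Cheeger constant.

\begin{proof}
(i)$\Rightarrow$(ii). The test in $B_R(v)$ reads only potentials within $B_{R+1}(v)$.

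(ii)$\Rightarrow$(iii). Suppose that (iii) fails for $\ell$. Put $\eps=1/(2\ell)$ and take $R$ from (ii). Some $G\in\SG$ contains an $(\ell,h)$-tree with $h>\Delta^{R+1}$. Let $v$ be its root. One of the levels $1,\dots,h$ of the underlying binary tree avoids $B_R(v)$, and we truncate the tree at that level.

For $a\in\{0,1\}$ define a model with labels $\{0,1\}$. A tree edge costs $1$ if its ends have different labels, a leaf costs $1$ if its label is not $a$, and all other costs vanish. Let $x_v\ne a$, and let $S$ be the largest subtree containing $v$ on which $x\ne a$. Let $k$ be the number of nodes in $S$ that have two children in the tree. Then $|S|\le1+2\ell k$. The tree edges leaving $S$ and the leaves of the tree in $S$ number $k+1$ in total. So relabeling $S$ by $a$ gains $k+1>\eps|S|$, and $x$ is not $\eps$-stationary. Hence~\eqref{eq:sandwich} forces $L_v=\{a\}$. But the two models agree within $B_R(v)$, a contradiction.

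(iii)$\Rightarrow$(i). Suppose that (i) fails for $\eps$. By Theorem~\ref{thm:criterion}, for every $R$ there are $G_R\in\SG$, a node $v_R$ and a set $S_R\ni v_R$ that is $\eta$-expanding in $B_{R-1}(v_R)$. There are finitely many rooted graphs of each radius with degrees at most $\Delta$. A diagonal argument therefore yields a connected rooted graph $\Gamma$ with the following property: each ball around its root is isomorphic to the ball of the same radius around $v_R$ in $G_R[S_R]$, for infinitely many $R$. By~\eqref{eq:expanding} the Cheeger constant of $\Gamma$ is at least $\eta$. So $\Gamma$ contains a tree with Cheeger constant $\gamma>0$, which is necessarily infinite.

Root this tree, and call a node {\em essential} if it has infinitely many descendants. Every essential node has an essential child. Suppose that $j$ consecutive essential nodes on a downward path have only one essential child each. Together with their finite branches they form a finite set with at most two neighbors, so $j\le2/\gamma$. Hence $\Gamma$ contains $(\ell,h)$-trees for $\ell=\lfloor2/\gamma\rfloor+1$ and all $h$. Each of them is a subgraph of some $G_R$, so (iii) fails.
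\end{proof}

\section{Planar and Minor-Free Graphs}\label{sec:minor}
Planar graphs contain binary trees. By Theorem~\ref{thm:local}, a stable label in a planar graph may thus depend on potentials arbitrarily far away. We therefore use windows of unbounded radius but bounded treewidth.

\begin{theorem}[Minor-free graphs]\label{thm:minor}
Fix a graph $H$ and the bounds $\Delta$ and $K$. There is a function $f$ such that the $\eps$-persistency problem on $H$-minor-free graphs can be solved in time $f(\eps)n^2+n^{O(1)}$, where the exponent depends only on $H$ and $\Delta$. On planar graphs time $f(\eps)n^2$ suffices.
\end{theorem}

The usual way to reach bounded treewidth is to delete every $k$-th breadth-first layer~\cite{Baker}. This does not give shielding windows: in a binary tree, the boundary condition on one layer can decide the label of the root. The deleted set has to be small in every ball, and not only on average.

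\begin{definition}[Thin sets]
A set $D\subset\SV$ is {\em $(q,s)$-thin} if $|D\cap B_s(u)|\le q$ for all $u\in\SV$.
\end{definition}

The proof has three parts. Lemma~\ref{lem:thin} shows that the influence of a thin set has short range. Lemma~\ref{lem:paths} provides separators made of few paths. Lemma~\ref{lem:cut} assembles them into a thin set whose deletion leaves bounded treewidth.

\begin{lemma}\label{lem:thin}
For every $a\ge1$ there are integers $0\le\rho<s$, depending only on $a,\eta$ and $\Delta$, with the following property. If $D$ is $(as,s)$-thin and $S$ is $\eta$-expanding in $\SV\setminus D$, then $S\subset B_\rho(D)$.
\end{lemma}
\begin{proof}
Given $s$, put $q=as$ and let $\rho$ be the least integer with $\eta(1+\eta/2)^\rho\ge2q$. As $s$ grows we have $\rho=O(\log s)$, so $q\Delta^{\rho+1}$ is bounded by a polynomial in $s$. We can thus fix $s>\rho$ with
\begin{equation}\label{eq:choice}
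(1+\eta/2)^{s-\rho}>1+q\Delta^{\rho+1}.
\end{equation}
Suppose that $F=S\setminus B_\rho(D)$ is not empty. We grow balls around all of $F$ at once. Let $T_j=(S\cap B_j(F))\setminus D$, so that $T_0=F$. Applying~\eqref{eq:expanding} to $T_j$ gives
\[
|T_{j+1}|\ge(1+\eta)|T_j|-|D\cap B_{j+1}(F)|.
\]
We show by induction that $|T_j|\ge(1+\eta/2)^j|F|$ for $j\le s$. For $j<\rho$ the subtracted term is zero. For $\rho\le j<s$ it is at most $q|F|$ by thinness, and $q|F|\le\frac\eta2|T_j|$ by the induction hypothesis and the choice of $\rho$. In both cases $|T_{j+1}|\ge(1+\eta/2)|T_j|$.

On the other hand, every node of $T_{s-\rho}\setminus F$ is within distance $\rho$ of a node of $D$. That node lies in $B_s(F)$, which contains at most $q|F|$ nodes of $D$. Hence $|T_{s-\rho}|\le(1+q\Delta^{\rho+1})|F|$, contradicting~\eqref{eq:choice}.
\end{proof}

A {\em root path} of a rooted tree is a path that starts at the root. We use three published results.
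\begin{enumerate}[(F1)]
\item Given a rooted spanning tree of a planar graph with non-negative node weights, one can find in linear time two root paths whose deletion leaves only components with at most $2/3$ of the total weight~\cite{LT}.
\item For every rooted spanning tree of a graph of Euler genus $g$, the graph has a tree decomposition in which each bag is covered by $O(g+1)$ root paths. Indeed, \cite[Lemma~9]{DHHW} partitions the graph into parts covered by $\max\{2g,3\}$ root paths each, with a quotient of treewidth at most $3$. (Its hypothesis that faces are bounded by cycles is met by adding edges and nodes, the new nodes being placed below the old ones in the tree.)
\item For every $H$ there is $k$ such that each $H$-minor-free graph has a tree decomposition whose torsos have the form below~\cite{RS}. Their cliques have size at most some $\omega=\omega(k)$~\cite{JW}. The {\em torso} $\Gamma$ of a bag $U$ is $G[U]$ with the intersection of $U$ and each adjacent bag made a clique.

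There is a set $A\subset U$ with $|A|\le k$ such that $\Gamma-A=G_0\cup G_1\cup\dots\cup G_p$ with $p\le k$. The graph $G_0$ is drawn without crossings on a surface of Euler genus at most $k$, and $G_1,\dots,G_p$ are pairwise disjoint. To them belong $p$ disjoint discs on the surface. The $i$-th disc meets the drawing exactly in the nodes $u_1,\dots,u_b$ shared by $G_0$ and $G_i$, which appear on its boundary in this order. The graph $G_i$ has a path decomposition with bags $C_1,\dots,C_b$ of size at most $k+1$ such that $u_j\in C_j$.
\end{enumerate}

\begin{lemma}\label{lem:paths}
There is $c=c(H,\Delta)$ such that the following holds. Let $G$ be connected and $H$-minor-free, with non-negative node weights and a rooted spanning tree $\ST$. Then there are $c$ root paths of $\ST$ whose deletion leaves only components with at most $2/3$ of the total weight.
\end{lemma}
\begin{proof}
In any tree decomposition, deleting some bag leaves only components with at most half of the weight. So it suffices to find a tree decomposition of $G$ whose bags are covered by boundedly many root paths of $\ST$. It is enough to do this for each torso $\Gamma$ in (F3). Every clique of a torso lies in a bag, so the decompositions of the torsos can then be joined.

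Let $U$ be the node set of $\Gamma$. The neighbors of any component of $G-U$ form a clique of $\Gamma$. For $u\in U$ let $\pi(u)$ be its nearest proper $\ST$-ancestor in $U$, if there is one. The inner nodes of the tree path from $u$ to $\pi(u)$ lie in one component of $G-U$, so $u\pi(u)$ is an edge of $\Gamma$.

Call $u$ {\em exceptional} if $\pi(u)$ is undefined or lies in $A$. A node with undefined $\pi$ is the root, or a neighbor of the component of $G-U$ containing the root. There are at most $\omega$ of these. A node with $\pi(u)\in A$ is a child $w$ of a node of $A$, or a neighbor of the component of $G-U$ containing such a child $w$. There are at most $k\Delta$ choices of $w$. So at most $(k\Delta+1)\omega$ nodes are exceptional.

Add to $G_0$ the edges $u_ju_{j+1}$ along each disc. Add also a new node $o$, adjacent to all disc nodes and to all exceptional nodes of $G_0$. One extra handle per disc and per exceptional node suffices to draw the resulting graph $G_0^+$, so its Euler genus is bounded. Make $o$ the parent of its neighbors, and make $\pi(u)$ the parent of every other node $u$ of $G_0$. Such a $u$ lies in no $G_i$ with $i\ge1$ and has $\pi(u)\notin A$, so $u\pi(u)$ is an edge of $G_0$. This defines a spanning tree of $G_0^+$ rooted at $o$. Apart from $o$, each of its root paths lies on a root path of $\ST$ and contains at most one disc node.

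Apply (F2) to this tree. Delete $o$ from all bags, add $C_j$ to every bag that contained the disc node $u_j$, and add $A$ to all bags. For a node $w$ of $G_i$, the indices $j$ with $w\in C_j$ form an interval, and the corresponding $u_j$ form a path in $G_0^+$. So the bags containing $w$ form a subtree, and we have a tree decomposition of $\Gamma$. Each bag gained boundedly many nodes, and each of these lies on a root path of $\ST$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $G$ be connected and $H$-minor-free, and let $r\ge1$. There is a $(c(2r+1),r)$-thin set $Z$ such that $G-Z$ has a tree decomposition with at most $n$ bags, each of size at most $4\Delta(2cr+1)$. Both can be computed in time $O(n^{c+2})$. For planar $G$ one can take $c=2$ and time $O(n^2)$.
\end{lemma}
\begin{proof}
Put $\lambda=2cr+1$. We grow a connected set $Y$ and a subset $Z\subset Y$, starting with $Y=\{o\}$ for an arbitrary node $o$ and $Z=\emptyset$. We maintain the invariant
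\begin{equation}\label{eq:invariant}
e(C,Y\setminus Z)\le3\Delta\lambda\qquad\text{for every component $C$ of $G-Y$.}
\end{equation}

While $Y\neq\SV$, choose a component $C$ of $G-Y$. Give each node of $C$ its number of neighbors in $Y\setminus Z$ as weight, and all other nodes weight zero. Extend a spanning tree of $G[Y]$ rooted at $o$ to $G$ by breadth-first search from $Y$. Once a root path has left $Y$, it follows a shortest path from $Y$ inside one component of $G-Y$. Take $c$ root paths as in Lemma~\ref{lem:paths}. Let $Q$ consist of their nodes in $C$ and of one node of $C$ adjacent to $Y$. Add to $Z$ the nodes of $Q$ {\em at distance more than $2r$ from $Y$}. Then add all of $Q$ to $Y$.

The set $Y$ grows and stays connected, and $|Q\setminus Z|\le\lambda$. A component of $G[C\setminus Q]$ has weight at most $\frac23\cdot3\Delta\lambda$, and it has at most $\Delta\lambda$ edges to $Q\setminus Z$. The other components of $G-Y$ are not adjacent to $Q$. So~\eqref{eq:invariant} is preserved.

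{\em Thinness.} Nodes added to $Z$ in different steps are at distance more than $2r$. A ball of radius $r$ therefore contains nodes of $Z$ from only one step. The distance from the set $Y$ at the start of that step takes at most $2r+1$ values on the ball. Each of the $c$ paths has at most one node at each positive distance. So the ball contains at most $c(2r+1)$ nodes of $Z$.

{\em Treewidth.} Start with the bag $\{o\}$. To each step assign the bag $(N(C)\cup Q)\setminus Z$, as a child of the bag with which the component $C$ arose. By~\eqref{eq:invariant} it has at most $3\Delta\lambda+\lambda$ nodes. An edge of $G-Z$ lies in the bag of the step that adds its later end to $Y$. A component $C'$ of $G[C\setminus Q]$ satisfies $N(C')\subset N(C)\cup Q$. So each node of a bag either enters $Y$ in that step or lies in the parent bag. Hence the bags form a tree decomposition of $G-Z$.

There are at most $n$ steps. In each we try all $c$-tuples of root paths, or use (F1) if $G$ is planar.
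\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
Components can be treated separately, so let $G$ be connected. Take $\rho<s$ from Lemma~\ref{lem:thin} for $a=5c(\Delta+1)$. Compute $Z$ by Lemma~\ref{lem:cut} with $r=s+1$. Since $2s+3\le5s$, the set $Z$ is $(5cs,s+1)$-thin.

For a node $v$ put $Z_v=Z\setminus B_{\rho+1}(v)$ and $W=\SV\setminus Z_v$. The complement of $W^\circ$ is $D=B_1(Z_v)$. For every node $u$,
\[
|D\cap B_s(u)|\le(\Delta+1)\,|Z\cap B_{s+1}(u)|\le as.
\]
Moreover $v\notin B_\rho(D)$. By Lemma~\ref{lem:thin}, $W$ $\eta$-shields $v$.

The set $Z\setminus Z_v$ has at most $5cs$ nodes. Adding them to all bags gives a tree decomposition of $G[W]$ of width $t=O(c\Delta s)$. Run Algorithm~\ref{alg:prune} on it with $m=\lceil2(t+1)/\eta\rceil$. By Theorem~\ref{thm:criterion} the output satisfies~\eqref{eq:sandwich}. By Proposition~\ref{prop:algorithm} this takes time $f(\eps)n$ for each of the $n$ nodes.
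\end{proof}

\begin{remark}
One can take $s=O(\eps^{-2}\log(2/\eps))$ in~\eqref{eq:choice}. The resulting $f$ is doubly exponential in a polynomial of $1/\eps$.
\end{remark}

\section{Optimality of the Method}\label{sec:optimality}
We first compare our guarantee with other persistency criteria. We then show that neither the margin $\eps$ nor the restriction on the graph can be dropped.

\myparagraph{Improving mappings.}
The methods unified in~\cite{Shekhovtsov} exhibit a mapping $p\colon X_\SV\to X_\SV$ that improves the energy. Say that $p$ has {\em margin} $\eps$ if $E(p(x))<E(x)-\eps\ham(x,p(x))$ whenever $p(x)\ne x$. Say that it {\em eliminates} the label $i$ of $v$ if no fixed point of $p$ has $x_v=i$. We do not require $p$ to be node-wise or efficiently verifiable.

\begin{proposition}
The label $i$ of $v$ is eliminated by some mapping with margin $\eps$ if and only if $i\notin X_v^\eps$.
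\end{proposition}
\begin{proof}
A mapping with margin $\eps$ fixes every $\eps$-stationary labeling. Conversely, let $p$ fix these labelings and send every other $x$ to some $y$ violating~\eqref{eq:stationary}. This $p$ has margin $\eps$. Now apply Lemma~\ref{lem:stationary}(a).
\end{proof}

Thus Theorems~\ref{thm:grid} and~\ref{thm:minor} discard every label that any mapping with margin $\eps$ eliminates, whatever test labeling or relaxation is used to find it. Relaxation-based methods may in addition discard labels with smaller margin. They may also fail completely when the margin is large.

\begin{remark}\label{rem:cycle}
Take a $4$-cycle with labels $\{0,1\}$. Three edges cost $1$ if their ends differ, the fourth costs $1$ if its ends agree, and the label $1$ costs $1/4$ at each node. Every labeling pays at least $1$ on the edges, so $E(x)\ge E(0)+\ham(x,0)/4$. Hence all nodes are $\eps$-stable for $\eps<1/4$. In the local polytope, uniform node marginals achieve energy $1/2$. A point with an integral node has energy at least $1$, because the other nodes form a path. So every relaxed optimum is fractional at all nodes, and the algorithm of~\cite{Swoboda} starts from the empty set.
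\end{remark}

\myparagraph{Lower bounds.}
Both reductions start from $3$-coloring a graph $J$ with vertices $1,\dots,M$. They use a square grid of {\em pixels} with the $4$-neighborhood. Each pixel {\em holds} at most two vertices of $J$. Its labels are $\bot$ and the proper $3$-colorings of the subgraph of $J$ induced by the vertices it holds, so $K=10$. A node is {\em active} if its label is not $\bot$. Two adjacent pixels are {\em in conflict} if both are active and they color a common vertex differently. A conflict costs $1$.

The exponential time hypothesis (ETH) implies that $3$-colorability cannot be decided in time $2^{o(M)}$~\cite{IPZ}.

\begin{theorem}[Dependence on the margin]\label{thm:eth}
Under ETH, the $\eps$-persistency problem on two-dimensional grids with $K=10$ cannot be solved in time $2^{o(1/\eps)}n^{O(1)}$.
\end{theorem}
\begin{proof}
In the $M\times M$ grid let the pixel $(i,j)$ hold $i$ and $j$. Fix a breadth-first spanning tree rooted at a corner $v$. Its root paths have at most $2M-1$ nodes. In addition to conflicts, a tree edge costs $1$ if the parent is active and the child is not. The label $\bot$ costs $1/2$ at $v$. Put $\eps=1/(4M)$.

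If $J$ is $3$-colorable, some labeling has energy $0$. Then $X^0_v$, and hence $L_v$, contains an active label.

Let $J$ not be $3$-colorable, and let $v$ be active in $x$. We claim that some edge of cost $1$ has an end $u$ whose whole root path is active. If there are inactive nodes, take the parent of one closest to the root. Otherwise there must be a conflict, since without conflicts the color of $i$ would be constant on row $i$ and column $i$, giving a proper coloring of $J$. Now relabel the root path of $u$ by $\bot$. No edge cost increases, and the chosen edge drops to $0$. The gain is at least $1-1/2>\eps(2M-1)$, so $x$ is not $\eps$-stationary. Hence $L_v=\{\bot\}$.

So $L_v$ decides $3$-colorability, with $1/\eps=4M$ and $n=M^2$.
\end{proof}

To build the {\em pyramid} of depth $h$, cut a square into $9\times9$ equal squares and repeat this in each piece, $h$ times in all. The nodes are all squares that occur, called {\em cells}. Each cell of depth less than $h$ is adjacent to its $81$ children. The cells of depth $h$ are the pixels, and two pixels are adjacent if they share a side. All degrees are at most $82$.

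\begin{theorem}[Pyramids]\label{thm:pyramid}
Fix $0<\eps<1/2$ and $K\ge10$.
\begin{enumerate}[(a)]
\item On pyramids, a labeling that takes the optimal label at every $\eps$-stable node can be computed in polynomial time.
\item The $\eps$-persistency problem on pyramids is NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $j=\lceil2\Delta/\eps\rceil$. Cut the tree edges at all depths in a uniformly random residue class modulo $j$. Group the pixels into aligned blocks of side $9^j$. Cut the pixel edges across every $j$-th line between blocks, with a uniformly random offset in each direction. Each edge is cut with probability at most $1/j$. The remaining components have at most $m$ nodes, where $m$ depends only on $\eps$.

Start from a labeling that minimizes the unary potentials. Its energy is within $|\SE|$ of the optimum. While some connected set $T$ with $|T|\le m$ can be relabeled with gain more than $\eps|T|/2$, do so. This stops after at most $2|\SE|/\eps$ steps, at a labeling $x$.

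Let $y$ differ from $x$ exactly on $S$. Some outcome of the random choice cuts at most $\Delta|S|/(2j)$ edges of $G[S]$. Let $T_1,T_2,\dots$ be the components of $G[S]$ without these edges. The quantities $E(y)-E(x)$ and $\sum_i(E(x[T_i\leftarrow y])-E(x))$ differ only on edges between distinct $T_i$, and by at most $2$ on each. Hence
\[
E(y)-E(x)\ge-\eps|S|/2-\Delta|S|/j\ge-\eps|S|.
\]
So $x$ is $\eps$-stationary, and $x_v\in X^\eps_v$ for all $v$.

(b) {\em Distributing the vertices.} We need maps $\varphi_1,\dots,\varphi_h$ from the vertices of $J$ to $\{0,1,2\}$ such that any three distinct vertices get three distinct values under some $\varphi_k$. A random map does this for a given triple with probability $2/9$. The method of conditional expectations finds, in polynomial time, a map that does it for at least $2/9$ of the triples still untreated. So $h=O(\log M)$ maps suffice, and the pyramid of depth $h$ has polynomial size.

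The top cell $v$ holds all vertices of $J$. Number the rows and columns of children of a cell $Q$ of depth $k-1$ by $0,\dots,8$. For a vertex $i$ held by $Q$, the {\em lines of $i$} are the three rows and three columns whose number is congruent to $\varphi_k(i)$ modulo $3$. A child of $Q$ holds $i$ exactly if $Q$ holds $i$ and the child lies on a line of $i$. On the vertices held by one pixel, each $\varphi_k$ takes at most two values. So a pixel holds at most two vertices.

{\em Potentials.} Pixels have the labels and conflict costs described above. Every other cell has the label $\bot$ and one active label. A tree edge costs $1/2$ if the parent is active and the child is not. The label $\bot$ costs $1/2$ at $v$.

If $J$ is $3$-colorable, some labeling has energy $0$, so $L_v$ contains the active label. Conversely, suppose that $L_v$ contains the active label. Then $v$ is active in some $\eps$-stationary labeling $x$. We extract a proper coloring of $J$ from $x$.

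Switching one active cell to $\bot$ costs at most $1/2$, on the edge to its parent or in the unary term of $v$. It saves all costs on the other edges of that cell. Since $\eps<1/2$, these costs sum to less than $1$. So $x$ has no conflicts, and {\em every active cell has at most one inactive child}.

Going up from the pixels, we assign to every active cell a coloring of the vertices it holds, such that
\begin{enumerate}[(1)]
\item the coloring is proper, and
\item active cells of equal depth that share a side agree on the vertices they both hold.
\end{enumerate}
For pixels, the labels in $x$ do this. Let $Q$ be an active cell above the pixels that holds $i$. Call a row or column of its children {\em clean} if all its cells are active. The lines of $i$ include a clean row and a clean column. By (2), the color of $i$ is constant along each clean line of $i$. Each such row crosses each such column, so they all carry the same color. We give $i$ this color in $Q$.

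If $Q$ holds both ends of an edge $ii'$ of $J$, then a clean row of $i$ and a clean column of $i'$ cross in an active child that holds both. This gives (1). Now let $Q$ and $Q'$ be active, lie side by side, and both hold $i$. Together they have at most two inactive children, so one of the three rows of $i$ is clean in both. The two children in that row at the common side agree on $i$, and so $Q$ and $Q'$ agree on $i$. For vertical neighbors use columns. This gives (2).

The coloring assigned to $v$ is a proper $3$-coloring of $J$.
\end{proof}

A minor-closed class either excludes some minor or contains all graphs. Theorems~\ref{thm:minor} and~\ref{thm:pyramid} therefore give a dichotomy.

\begin{corollary}
Assume $\mathrm{P}\ne\mathrm{NP}$, and let $\SG$ be a minor-closed class. The $\eps$-persistency problem on $\SG$ is solvable in polynomial time for all fixed $\eps,\Delta$ and $K$ if and only if $\SG$ is not the class of all graphs.
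\end{corollary}

\section{Extensions}\label{sec:extensions}
\myparagraph{Higher Order Models.}
Let the energy consist of unary terms and of factors of any order with values in $[0,1]$. Let $G$ join two nodes if they share a factor. Assume that each node has at most $\Delta$ neighbors and lies in at most $\Delta$ factors. Theorems~\ref{thm:criterion}, \ref{thm:grid} and~\ref{thm:minor} then remain true, with two changes in the proofs.

First, a boundary condition gives each factor that meets both $W$ and $\SV\setminus W$ its own labels for its nodes outside $W$. These labels are stored in the state of one node of the factor in $W$.

Second, $e(T,S\setminus T)$ counts the factors that meet both $T$ and $S\setminus T$. Lemma~\ref{lem:exchange} then holds with the same proof. The nodes of a factor form a clique, so both sides of~\eqref{eq:small} are still additive over components. A factor meeting $T'$ and $S\setminus T'$ contains a node of $D$ or of $N(T)\cap S$, so the last estimate in the proof of Theorem~\ref{thm:criterion} is also unchanged. The construction of the windows uses only $G$.

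\myparagraph{Exact Inference.}
Our algorithms also solve the full problem when the unstable part is simple enough.

\begin{corollary}
In the settings of Theorems~\ref{thm:grid} and~\ref{thm:minor}, fix $\eps$ and $K$. If the nodes that are not $\eps$-stable induce a subgraph of treewidth $O(\log n)$, then~\eqref{eq:energy} can be solved exactly in polynomial time.
\end{corollary}
\begin{proof}
Fix the label of each node with $|L_v|=1$. This preserves all optimal labelings, and the nodes left are not $\eps$-stable. A tree decomposition of width $O(\log n)$ for them can be found in polynomial time~\cite{RS13}. Dynamic programming on it gives an optimal labeling.
\end{proof}

\section{Conclusion and Outlook}
On grids and on minor-free graphs of bounded degree, NP-hardness affects only those labels of the optimal solution that a small perturbation can change. All other labels can be computed and certified in polynomial time, for any type of potentials. This does not follow from approximability alone, as pyramids show.

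Our running times are impractical for small $\eps$. It would be useful to know whether a convex relaxation can replace the enumeration inside a window while keeping the guarantee. We also leave open whether $f$ in Theorem~\ref{thm:minor} can be made singly exponential, and whether the degree bound can be replaced by a bound on the total interaction strength at each node.

\end{document}
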